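# WL determines VC: the sample complexity of graph neural networks on every hereditary graph class

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Vapnik–Chervonenkis (VC) dimension of a fixed-size ReLU graph neural network (GNN) is known to be $O(\log u)$, where $u$ bounds the number of colors that the Weisfeiler–Leman algorithm (1-WL) produces on one input graph. Matching lower bounds have relied on specially built graphs. We prove a converse for *every* class of graphs closed under induced subgraphs. For activations that let a fixed-size GNN match the 1-WL, such as tanh, GELU, or softsign, a GNN of fixed depth with $P$ parameters has VC dimension $\Omega(P\log u)$ on the class once $u$ exceeds a polynomial in $P$. For softsign, the VC dimension is $\Theta(P\log u)$. We then determine the hereditary classes of labeled graphs on which GNNs are PAC learnable. They are the classes of structurally bounded degree, at every depth and at every level of the $k$-GNN hierarchy. Finally, we show that expressivity can have an exponential price. On graphs of maximum degree $\Delta$, the VC dimension with $L\ge2$ layers is $\Theta(\log\Delta)$ for ReLU and $\Theta(\Delta^{L-1})$ for softsign.

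## 1 Introduction

Every application of graph learning comes with its own population of graphs, such as molecules, road maps, or pieces of a social network. GNNs are the standard model for all of them, and the 1-WL describes which graphs they can tell apart [Morris et al., 2019; Xu et al., 2019]. Much less is known about how the population affects the amount of training data a GNN needs.

Morris, Geerts, Tönshoff, and Grohe [2023] proposed that the 1-WL governs this as well. For piecewise linear activations, they bounded the VC dimension by $O(LP\log(uP))$, where $u$ bounds the number of colors in one graph. They also constructed forests on which the factor $\log u$ is needed. This leaves open whether colors are the right measure on a *given* class. Many colors might be harmless there, and a smaller parameter might decide what can be learned.

We answer this question for *hereditary* classes, i.e., classes closed under deleting vertices. Examples are planar graphs, graphs of bounded degree, the induced subgraphs of one large network, and the graphs of order at most $n$ in any of these. Our results are as follows.

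1. On every hereditary class, the number of colors gives a *lower* bound on the VC dimension for the usual smooth activations. For softsign and similar activations, it determines the VC dimension up to a factor polynomial in the depth; see Theorem 1.
2. GNNs are PAC learnable on a hereditary class of labeled graphs exactly when it has structurally bounded degree. On every other hereditary class, the VC dimension of ReLU networks on graphs of order at most $n$ is $\Theta(P\log n)$. Both statements hold for all $k$-GNNs; see Theorem 3.
3. Replacing ReLU by an activation that matches the 1-WL can increase the VC dimension exponentially, at the same number of parameters; see Theorem 4.

Thus, *for networks as expressive as the 1-WL, no hereditary class has both many colors and small sample complexity.* Table 1 summarizes the bounds.

| Class of input graphs | ReLU | softsign |
|---|---|---|
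| hereditary, $u$ colors after $L$ iterations | between $\Omega(\log\log u)$ and $O(\log u)$ | $\Theta(\log u)$ |
| structurally bounded degree | finite | finite |
| any other hereditary class, order at most $n$ | $\Theta(\log n)$ | $\Theta(\log n)$ |
| unlabeled, maximum degree $\Delta$, $L\ge2$ | $\Theta(\log\Delta)$ | $\Theta(\Delta^{L-1})$ |

*Table 1: VC dimension for fixed width, depth, and label set.*

### 1.1 Related work

**VC dimension of GNNs.** Scarselli et al. [2018] gave upper bounds in terms of the graphs' order. The bound of Morris et al. [2023] builds on Bartlett et al. [2019], and D'Inverno et al. [2024] proved bounds polynomial in the number of colors for sigmoid networks. Daniëls and Geerts [2024] showed that a one-layer GNN detecting a single degree has infinite VC dimension on the class of all graphs. We use the same kind of detector. These lower bounds are free to choose the graphs, whereas ours must find them inside a prescribed class. See Vasileiou et al. [2025] for a survey.

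**Expressivity at fixed width.** Analytic non-polynomial activations let GNNs of constant width match the 1-WL [Amir et al., 2023; Bravo et al., 2024]. Piecewise polynomial activations do not [Khalife and Basu, 2023]. We reprove the form of the first result that we need.

**Graph classes and degrees.** Grohe and Turán [2004] and Adler and Adler [2014] related the VC dimension of logical formulas to structural graph theory. Theorem 3 is a counterpart for GNNs. Classes of structurally bounded degree were characterized through vertices with nearly equal neighborhoods by Gajarský et al. [2018]. Bukh and Sudakov [2007] and Narayanan and Tomon [2018] used very different neighborhoods to obtain many distinct degrees. The first step of our Lemma 6 adapts a sampling argument of Jenssen et al. [2020].

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and take logarithms to base two.

**Graphs.** Graphs are finite, simple, and undirected. Each vertex $v$ has a neighborhood $N(v)$ and an attribute $a(v)\in\mathbb R^d$. A class is *labeled* if only finitely many attributes occur in it, and *unlabeled* if all attributes are zero. For a class $\mathcal X$, let $\mathcal X_n$ consist of its graphs of order at most $n$.

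A class has *structurally bounded degree* if there is a $\Delta$ such that each of its graphs can be brought to maximum degree at most $\Delta$ by the following operation. Partition the vertices into at most $\Delta$ parts, and complement the edges inside some parts and between some pairs of parts.

### 2.1 The Weisfeiler–Leman algorithm

The 1-WL computes the colorings
$$C_0(v)=a(v),\qquad C_{t+1}(v)=\big(C_t(v),\{\!\!\{C_t(w)\mid w\in N(v)\}\!\!\}\big).$$
We do not rename colors, so they can be compared across graphs. Let $u_t(G)$ be the number of values of $C_t$ on $G$, and put $u_t(\mathcal X)=\sup_{G\in\mathcal X}u_t(G)$.

For $k\ge2$, the oblivious $k$-WL colors $k$-tuples of vertices. The initial color records the equalities, adjacencies, and attributes of the entries. An iteration appends, for each $j\in[k]$, the multiset of colors of the tuples obtained by replacing the $j$th entry by an arbitrary vertex.

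### 2.2 Graph neural networks

The class $\mathsf{GNN}_\sigma(d,L)$ consists of the functions
$$h_v^{(0)}=\sigma\big(a(v)W+b\big),\qquad h_v^{(t)}=\mathsf{mlp}^{(t)}\Big(h_v^{(t-1)},\sum_{w\in N(v)}h_w^{(t-1)}\Big),\qquad h_G=\sum_{v}\langle h_v^{(L)},w_{\rm out}\rangle+b_{\rm out},$$
with $t\in[L]$ and arbitrary real parameters. Each $\mathsf{mlp}^{(t)}$ has two layers of $d$ neurons with activation $\sigma$. Hence there are $P=\Theta(d^2L)$ parameters.

For $k\ge2$, the class $k\text{-}\mathsf{GNN}_\sigma(d,L)$ is defined in the same way on $k$-tuples. The input layer reads the tuple's equalities, adjacencies, and attributes. Each update reads the tuple's own feature and the $k$ sums corresponding to the multisets of the $k$-WL. The output sums over the tuples $(v,\dots,v)$. For $k=1$, we mean ordinary GNNs. By induction, the features in layer $t$ depend only on the color after $t$ iterations.

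**Activation functions.** We call $\sigma$

- *standard* if it is continuous, has a nonzero derivative at some point, and either $\sigma(x)$ or $\sigma(x)/x$ has two different finite limits as $x\to\pm\infty$;
- *curved* if it is standard and, on some open interval, real analytic but not a polynomial;
- *piecewise rational* if $\mathbb R$ splits into finitely many intervals on each of which it is a rational function without poles.

ReLU is standard and piecewise rational. Tanh, sigmoid, softplus, SiLU, and GELU are curved. Softsign, $x\mapsto x/(1+|x|)$, has all three properties.

**VC dimension.** Following Morris et al. [2023], a set of graphs is *shattered* if every binary labeling of it is realized by a network, with output at least $2/3$ for label $1$ and at most $1/3$ for label $0$. We write $\mathsf{VC}_{\mathcal X}$ for the supremum of the sizes of shattered subsets of $\mathcal X$. Since the output layer can be shifted and rescaled, this is the usual VC dimension of the thresholded networks. The agnostic PAC sample complexity is therefore $\Theta((\mathsf{VC}_{\mathcal X}+\log(1/\delta))/\varepsilon^2)$ [Shalev-Shwartz and Ben-David, 2014].

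## 3 WL determines VC

Throughout, $c>0$ is a sufficiently small and $c_0$ a sufficiently large absolute constant. All proofs are in Appendix A.

**Theorem 1.** *Let $\mathcal X$ be any hereditary class of attributed graphs, let $d\ge4$ and $L\ge1$, and suppose $u=u_L(\mathcal X)\ge d^{\,c_0L^2}$. If $\sigma$ is curved, then*
$$\mathsf{VC}_{\mathcal X}\big(\mathsf{GNN}_\sigma(d,L)\big)\ \ge\ c\,\frac{d^2\log u}{L^2}.$$
*If $\sigma$ is piecewise rational, then*
$$\mathsf{VC}_{\mathcal X}\big(\mathsf{GNN}_\sigma(d,L)\big)\ \le\ O_\sigma\big(d^2L^3\log u\big).$$
*In particular, for softsign the VC dimension is $\Theta_L(P\log u)$. The value $u=\infty$ is allowed.*

No constant depends on the class. So two hereditary classes with the same large number of colors have the same softsign VC dimension up to a polynomial in $L$, however different they are otherwise.

The upper bound follows the usual counting of sign patterns. The lower bound is the main contribution, and it rests on a statement that does not mention networks. Let $f$ be the degree or one of the colorings $C_t$. An *$f$-cube of dimension $r$* consists of

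- distinct values $c_1,\dots,c_r$ of $f$,
- integers $n_j^0<n_j^1$ for $j\in[r]$, and
- graphs $G_y$ for $y\in\{0,1\}^r$, where $G_y$ has exactly $n_j^{y_j}$ vertices of value $c_j$, for every $j$.

In other words, $r$ entries of the $f$-histogram can be switched independently.

**Proposition 2.** *Let $L\ge1$, and let $\mathcal X$ be hereditary with $2^{c_0L^2}\le u_L(\mathcal X)=u<\infty$. Then $\mathcal X$ contains an $f$-cube of dimension at least $u^{1/(10^4L^2)}$ for some $f\in\{\deg,C_0,\dots,C_L\}$.*

The difficulty is that deleting one vertex can change every color in a graph. Moreover, the remaining vertices may take over the deleted vertex's color and hide the deletion. We distinguish two cases.

In the first case, many vertices have very different neighborhoods. We linearize the effect of a deletion on the degree histogram. The part of the effect that could hide the deletion comes from the adjacency matrix and is symmetric. It therefore cancels in the skew-symmetric part of the linearization, which has large rank.

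In the second case, every neighborhood is close to one of a few reference sets. A color then depends on local data and on the color histograms of these sets. We find exponentially many deletions that give the same reference histograms while keeping different local data distinguishable.

We next characterize learnability in the uniform regime, where the graphs' order is unbounded. The same theorem gives the growth rate in the non-uniform regime.

**Theorem 3.** *Let $\mathcal X$ be a hereditary labeled class, and let $k,L\ge1$ and $d\ge4$.*

1. *If $\mathcal X$ has structurally bounded degree, then the number of $k$-WL colors after $L$ iterations is bounded on $\mathcal X$. Moreover, $\mathsf{VC}_{\mathcal X}(k\text{-}\mathsf{GNN}_\sigma(d,L))$ is finite if $\sigma$ is piecewise rational, tanh, or the sigmoid.*
2. *Otherwise, $u_1(\mathcal X)=\infty$, and for every standard $\sigma$ and $n\ge d^{\,c_0}$,*
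$$\mathsf{VC}_{\mathcal X_n}\big(k\text{-}\mathsf{GNN}_\sigma(d,L)\big)\ge c\,d^2\log n .$$
*If $\sigma$ is also piecewise rational, this VC dimension is $\Theta_{k,L,\sigma}(d^2\log n)$.*

For ReLU, the VC dimension on $\mathcal X_n$ is thus either bounded or of order $\log n$. Intermediate rates do not occur. Forests, planar graphs, threshold graphs, and disjoint unions of cliques all fall under the second case.

Within the learnable classes, the activation matters a great deal. Let $\mathcal D_\Delta$ be the class of unlabeled graphs of maximum degree at most $\Delta$.

**Theorem 4.** *Fix $d\ge4$ and $L\ge2$. As $\Delta\to\infty$,*
$$\mathsf{VC}_{\mathcal D_\Delta}\big(\mathsf{GNN}_{\rm ReLU}(d,L)\big)=\Theta(\log\Delta),\qquad \mathsf{VC}_{\mathcal D_\Delta}\big(\mathsf{GNN}_{\rm softsign}(d,L)\big)=\Theta(\Delta^{L-1}).$$
*The lower bound $\Omega(\Delta^{L-1})$ holds for every curved activation. Further, on hereditary classes over a fixed label set, the VC dimension for ReLU is $\Omega(\log\log u_L(\mathcal X))$, and $\mathcal D_\Delta$ attains this order.*

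**Discussion.** The results answer in two parts whether expressivity hurts generalization. For the architectures in Theorem 3, it does not change *which* hereditary classes are learnable. If a one-layer ReLU network of width four is learnable on such a class, then so is every deep ReLU $k$-GNN. Expressivity does change *how many* samples are needed, and the change can be exponential. By Proposition 2, this cost is not tied to our architecture. Any model that can test whether the number of vertices of a given degree or 1-WL color exceeds a threshold has VC dimension $\Omega(L^{-2}\log u)$ on every hereditary class with $u\ge2^{c_0L^2}$.

## 4 Limitations and future work

Some closure assumption is necessary, since a class with one graph has VC dimension at most one. The two bounds of Theorem 1 differ by a factor of order $L^5$, and we have not optimized the threshold on $u$. For tanh and the sigmoid, we prove the lower bound and the characterization of learnability, but no matching upper bound. For ReLU, a parameter giving the exact order on every hereditary class remains to be found. Finally, our bounds concern worst-case distributions and unrestricted real weights. They do not address the bias of gradient descent.

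## 5 Conclusion

We showed that the connection between 1-WL colors and VC dimension runs in both directions on every hereditary class. For softsign networks, the number of colors determines the sample complexity up to a polynomial in the depth. For ReLU, tanh, and sigmoid networks of any order, boundedness of the number of colors characterizes learnability on labeled graphs.

## A Missing proofs

We use three classical tools.

- **(T1)** *Natarajan's lemma* [Shalev-Shwartz and Ben-David, 2014, Lemma 29.4], stated for histograms. Suppose a family of graphs has $F$ different $f$-histograms, at most $M\ge2$ entries vary, and each takes at most $M$ values. Then the family contains an $f$-cube of dimension at least $\log F/(3\log M)$.
- **(T2)** [Erdős, 1945]. If at least $n$ of the reals $\alpha_j$ are nonzero and the $x_j$ are independent uniform bits, then $\sum_j\alpha_jx_j$ takes any given value with probability at most $1/\sqrt n$.
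- **(T3)** [Goldberg and Jerrum, 1995]. A list of $M\ge P$ polynomials of degree at most $D\ge1$ in $P$ real variables has at most $(8eDM/P)^P$ sign vectors in $\{-,0,+\}^M$.

### A.1 From cubes to shattered sets

**Lemma 5.** *Let $d\ge4$, and let $\mathcal X$ contain an $f$-cube of dimension $r\ge d^4$. Suppose that $f=\deg$ and $\sigma$ is standard, or that $f=C_t$ with $t\le L$ and $\sigma$ is curved. Then $\mathsf{VC}_{\mathcal X}(\mathsf{GNN}_\sigma(d,L))\ge d^2\log r/100$. For $f=\deg$, this also holds for $k$-GNNs.*

*Proof.* We work on the finite set of all vertices of the cube's graphs. A function on this set *encodes* $f$ if it induces the same partition as $f$.

**Single neurons.** Let $z$ be a real function on the vertices. We need three facts.

(a) If $\sigma'(b)\ne0$, then $(\sigma(\varepsilon z+b)-\sigma(b))/(\varepsilon\sigma'(b))\to z$ as $\varepsilon\to0$. So one neuron can pass on an encoding, and an affine function of it approximates $z$.

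(b) If $z$ is never $0$, affine combinations of two neurons approximate the step $\mathbf 1[z>0]$ arbitrarily well. Indeed, fix $0<\eta<\min|z|$ and let $\lambda\to\infty$. Since $\sigma$ is standard, either $\sigma(\lambda z)$ or $(\sigma(\lambda(z+\eta))-\sigma(\lambda z))/(\lambda\eta)$ converges to a nonconstant affine function of the step.

(c) If $\sigma$ is curved and $z$ encodes $C_s$, then some $h=\sigma(\alpha z+b)$ encodes $C_s$ and makes $(h(v),\sum_{w\in N(v)}h(w))$ encode $C_{s+1}$. To see this, choose $b$ in the analytic interval with $\sigma^{(i)}(b)\ne0$ for all $i\ge0$. This excludes only countably many points. Let $z_1,\dots,z_n$ be the distinct values of $z$. For nonzero $\nu\in\mathbb Z^n$, the function $\alpha\mapsto\sum_j\nu_j\sigma(\alpha z_j+b)$ has $i$th derivative $\sigma^{(i)}(b)\sum_j\nu_jz_j^i$ at $0$. By the Vandermonde determinant, these derivatives do not all vanish, so its zeros near $0$ are isolated. Choose a small $\alpha$ that is not a zero for any of the finitely many nonzero differences $\nu$ of two unit vectors or of two neighborhood histograms.

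**Encoding $f$.** A generic linear form turns a vector-valued encoding into a scalar one. Start with such a form of the attributes, use (c) before each of the first $t$ aggregations, and use (a) in all other layers. This gives a linear form $z$ of the input of the last update that encodes $C_t$.

For $f=\deg$, take a nonzero constant initial feature, aggregate once, and use (a). In a $k$-GNN, two initial neurons linearly express the adjacency of the first two entries. Summing over the second entry gives the degree of the first.

**Counting selected values.** Put $q=\lfloor d/4\rfloor$, and let $I$ be a set of $q^2$ values of $f$. We show that the network can approximate the number of vertices with $f(v)\in I$.

List the corresponding values of $z$ as
$$\zeta_{1,1}<\dots<\zeta_{1,q}<\zeta_{2,1}<\dots<\zeta_{q,q},$$
using unattained reals for values that do not occur. Cut the line at $q-1$ unattained points so that the $i$th interval contains $\zeta_{i,1},\dots,\zeta_{i,q}$. Let $i(z)$ be the index of the interval containing $z$. For small $\eta>0$, the indicator of $f(v)\in I$ is
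$$\sum_{j=1}^q\Big(\mathbf 1[z-\zeta_{i(z),j}+\eta>0]-\mathbf 1[z-\zeta_{i(z),j}-\eta>0]\Big).$$
By (b), a second layer of $4q\le d$ neurons approximates this from the numbers $z-\zeta_{i(z),j}$. These numbers are affine combinations of $z$ and the $q-1$ steps at the cut points. By (a) and (b), a first layer of $2q-1$ neurons approximates them, which suffices because $\sigma$ is continuous. Summing over the vertices gives the count up to error $1/3$.

**Shattering.** Let $b=\lfloor\log(r/q^2)\rfloor$. Index $q^22^b$ coordinates of the cube by pairs $(i,\tau)\in[q^2]\times\{0,1\}^b$. For $i\in[q^2]$ and $\ell\in[b]$, let $G_{i,\ell}$ be the graph with $y_{(i,\tau)}=\tau_\ell$ for all $\tau$ and with all other coordinates $0$.

Given labels $\tau^1,\dots,\tau^{q^2}\in\{0,1\}^b$, count the vertices whose value is one of the $c_{(i,\tau^i)}$, and subtract $\sum_in^0_{(i,\tau^i)}$. On $G_{i,\ell}$, the result is $0$ if $\tau^i_\ell=0$ and at least $1$ otherwise. Hence $q^2b\ge(d^2/49)(\log r)/2$ graphs are shattered. ∎

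### A.2 Graphs with many different neighborhoods

Call $G$ *$p$-diverse* if it has $p$ vertices whose neighborhoods have pairwise symmetric differences of size at least $p^{13}$.

**Lemma 6.** *For all sufficiently large $p$, the induced subgraphs of order at most $p^{15}$ of a $p$-diverse graph contain a $\deg$-cube of dimension at least $\sqrt p$.*

*Proof.* Put $\omega=p^9$ and $K=16p^{12}$.

**Step 1: well-separated degrees.** Let $S=\{v_1,\dots,v_p\}$ witness diversity. For each pair, choose $K$ vertices of $N(v_i)\triangle N(v_j)$ outside $S$. Let $B$ be the union of these sets, so $|B|\le8p^{14}$. Let $\chi_i\in\{0,1\}^B$ be the indicator of $N(v_i)\cap B$. Then $\|\chi_i-\chi_j\|^2\ge K$.

For $\gamma\in[0,1]^p$, keep all of $S$, and keep the vertices of $B$ independently with probabilities given by the vector $\frac1p\sum_l\gamma_l\chi_l$. Let $\mu_i$ be the expected degree of $v_i$ in the resulting induced subgraph.

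The difference $\mu_i-\mu_j$ is affine in $\gamma$. Its coefficients at $\gamma_i$ and $\gamma_j$ differ by $\|\chi_i-\chi_j\|^2/p$, so one of them has absolute value at least $K/(2p)$. For uniform $\gamma$, this gives
$$\Pr\big[|\mu_i-\mu_j|\le4\omega\big]\le16p\omega/K=p^{-2}.$$
Fix $\gamma$ for which all these differences exceed $4\omega$. Each degree has variance at most $2p^{14}$. By Chebyshev's inequality, it deviates from its mean by $\omega$ or more with probability at most $2p^{-4}$.

We obtain an induced subgraph $H$ of order $N\le9p^{14}$ in which degrees $D_1<\dots<D_p$ occur with gaps at least $2\omega$. From now on, degrees and neighborhoods refer to $H$.

**Step 2: linearizing deletions.** On the integers, define
$$\tau_l(z)=\max\{0,1-|z-D_l|/\omega\},\qquad \varphi_l(z)=\sum_{z'\le z}\tau_l(z').$$
If $\tau_j(z)>0$, then $\varphi_l(z)=\omega$ for $l<j$ and $\varphi_l(z)=0$ for $l>j$.

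The numbers $n_l=\sum_v\tau_l(\deg v)$ lie in $[1,N]$. With $r=\lfloor p/(3+3\log N)\rfloor$, we can therefore keep $3r$ indices whose $n_l$ lie in a common interval $[n,2n]$ with $n\ge1$. Renumber them $1,\dots,3r$ in increasing order.

For a graph $H'$, put $\Phi_l(H')=\sum_{v\in V(H')}\varphi_l(\deg_{H'}v)$. The vector $\Phi(H')\in\mathbb R^{3r}$ depends only on the degree histogram of $H'$. For $a\in V(H)$, define $x_a\in\mathbb R^{3r}$ by
$$x_a(l)=\varphi_l(\deg a)+\sum_{v\in N(a)}\tau_l(\deg v).$$
We claim that every set $A$ of at most $p$ vertices satisfies
$$\Big\|\Phi(H)-\Phi(H-A)-\sum_{a\in A}x_a\Big\|\le18\,p^{7.5}.\tag{1}$$
A vertex $v\notin A$ with $s$ neighbors in $A$ contributes $\sum_{i=0}^{s-1}\tau_l(\deg v-i)$ to $\Phi_l(H)-\Phi_l(H-A)$. This differs from $s\,\tau_l(\deg v)$ by at most $p^2/\omega$. The terms $\tau_l(\deg v)$ with $v\in A$ in $\sum_ax_a(l)$ total at most $p^2$. Each coordinate thus has error at most $p^2N/\omega+p^2\le18p^7$, which proves (1).

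**Step 3: the vectors $x_a$ span many directions.** We claim that for every subspace $\mathcal U\subseteq\mathbb R^{3r}$ of dimension less than $r$,
$$\delta:=\max_a\operatorname{dist}(x_a,\mathcal U)\ge\frac{\omega}{8\sqrt p}.\tag{2}$$
Define the matrix
$$Y_{jl}=\sum_a\tau_j(\deg a)\,x_a(l)=\sum_a\tau_j(\deg a)\varphi_l(\deg a)+\sum_a\sum_{v\in N(a)}\tau_j(\deg a)\tau_l(\deg v).$$
The last term is symmetric in $j$ and $l$. Hence the skew-symmetric matrix $M=Y-Y^{\mathsf T}$ has $M_{jl}=\omega n_j$ for $j>l$.

Split the indices into $r$ consecutive triples. Let $\mathcal W$ be the $2r$-dimensional space of vectors summing to zero on each triple, and let $\Pi$ be the orthogonal projection onto it. Since $M_{jl}$ does not depend on $l$ for $l<j$, the bilinear form of $M$ on $\mathcal W$ is block diagonal, with one block per triple. On the triple $(j-1,j,j+1)$,
$$(e_j-e_{j+1})^{\mathsf T}M(e_{j-1}-e_j)=\omega n_j .$$
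These two vectors span a parallelogram of area $\sqrt3$. In an orthonormal basis, the block is therefore a skew-symmetric $2\times2$ matrix with off-diagonal entries $\pm\omega n_j/\sqrt3$. It follows that $\|\Pi My\|\ge\frac12\omega n\|y\|$ for all $y\in\mathcal W$.

The requirements $y\perp\mathcal U$ and $\Pi My\perp\mathcal U$ are fewer than $2r$ linear conditions. Choose a unit vector $y\in\mathcal W$ satisfying them, and put $z=\Pi My/\|\Pi My\|$. Since $y\perp\mathcal U$, we have $|\langle x_a,y\rangle|\le\delta$ for all $a$. So every entry of $Yy$ has absolute value at most $2n\delta$. The same holds for $Yz$. Thus
$$\tfrac12\omega n\le z^{\mathsf T}My=z^{\mathsf T}Yy-y^{\mathsf T}Yz\le4n\delta\sqrt p,$$
which is (2).

**Step 4: counting histograms.** By (2), choose $a_1,\dots,a_r$ so that each $x_{a_i}$ has distance at least $p^{8.5}/8$ from the span of its predecessors. Any two different subset sums of these vectors are at least that far apart, as one sees from the largest index at which the subsets differ. For large $p$, this exceeds twice the error in (1).

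The graphs $H-A$ with $A\subseteq\{a_1,\dots,a_r\}$ therefore have $2^r$ different degree histograms. By (T1), they contain a cube of dimension at least $r/(3\log(N+1))\ge\sqrt p$. ∎

### A.3 Graphs with few different neighborhoods

A *$\Lambda$-decomposition* of a graph $G$ with vertex set $V$ consists of reference sets $R_1,\dots,R_\Lambda\subseteq V$, an index $i(v)\in[\Lambda]$ for each vertex, and a set $A$ of at most $\Lambda$ *anchors*. The exception sets $X(v)=N(v)\triangle R_{i(v)}$ must satisfy:

- $|X(v)|\le\Lambda$ for all $v$, and $X(v)=\emptyset$ for $v\in A$;
- each vertex outside $A$ lies in $X(v)$ for at most $\Lambda$ vertices $v$.

Let $\Gamma$ be the graph on $V\setminus A$ joining distinct $v,w$ if $w\in X(v)$ or $v\in X(w)$. Its maximum degree is at most $2\Lambda$.

We treat histograms as integer vectors indexed by colors, write $[\kappa]$ for the unit vector of a color $\kappa$, and extend maps on colors linearly. Put $\epsilon_{vw}=1$ if $w\in N(v)$ and $\epsilon_{vw}=-1$ otherwise. For every $Z\subseteq V$ and every coloring $\gamma$ of $V\setminus Z$,
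$$\sum_{w\in N(v)\setminus Z}[\gamma(w)]=\sum_{w\in R_{i(v)}\setminus Z}[\gamma(w)]+\sum_{w\in X(v)\setminus Z}\epsilon_{vw}[\gamma(w)].\tag{3}$$

**Lemma 7.** *If $p\ge2$ and $G$ is not $p$-diverse, then $G$ has a $p^{28}$-decomposition.*

*Proof.* Put $K=p^{13}$. Take a maximal set of vertices $z_i$ whose neighborhoods pairwise differ in at least $K$ vertices. It has fewer than $p$ elements. Put $R_i=N(z_i)$. By maximality, we can choose $i(v)$ with $|X(v)|<K$ for each $v$.

Let $V_i=\{v:i(v)=i\}$ and $I_i(w)=\{v\in V_i:w\in X(v)\}$. Then $I_i(w)=V_i\setminus N(w)$ for $w\in R_i$, and $I_i(w)=V_i\cap N(w)$ otherwise.

Fix $i$, and split $V$ into the fewer than $2p$ groups $V_j\cap R_i$ and $V_j\setminus R_i$. For $w,w'$ in one group,
$$|I_i(w)\triangle I_i(w')|\le|N(w)\triangle N(w')|<2K.$$
Suppose $|I_i(w)|>2K^2$ and the group of $w$ has at least $K$ members. Then the sets $I_i$ of $K$ such members share a vertex $v$, contradicting $|X(v)|<K$.

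Hence at most $2p^2K$ vertices $w$ have $|I_i(w)|>2K^2$ for some $i$. Make them the anchors, and give each its own reference set $N(w)$. Every other vertex lies in at most $2pK^2$ exception sets. All the required bounds are at most $p^{28}$, and we pad the list of reference sets with empty sets. ∎

**Lemma 8.** *Let $t\ge1$, $\Lambda\ge2$, and $\beta=(2\Lambda+1)^{4t+2}$. Suppose $G$ has a $\Lambda$-decomposition, $u_t(G)=U\ge2$, and $u_{t-1}\le U'$ on all induced subgraphs of $G$. If $U\ge\beta^4U'\log U$, then the induced subgraphs of $G$ contain a $C_t$-cube of dimension at least $U/(\beta^2\log U)$.*

*Proof.* Let $B(v,s)$ be the ball of radius $s$ around $v$ in $\Gamma$, with $B(v,s)=\emptyset$ for anchors. Balls of radius at most $4t+2$ have at most $\beta$ vertices.

Put $m=\lfloor U/(4\beta)\rfloor$. In Step 2, we choose sets $Z_1,\dots,Z_m\subseteq V\setminus A$ at pairwise $\Gamma$-distance greater than $2t$. For $J\subseteq[m]$ and $y\in\{0,1\}^J$, let $Z(y)=\bigcup_{y_j=1}Z_j$ and $G_y=G-Z(y)$.

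**Step 1: symbolic colors.** We run the 1-WL while keeping the reference histograms as functions of $y$. For $Z\subseteq V\setminus A$ and $v\notin Z$, set $\psi^J_0(v,Z)=a(v)$. For $s<t$, set
$$g^J_{i,s}(y)=\sum_{w\in R_i\setminus Z(y)}\big[\psi^J_s(w,Z(y))\big],$$
$$\psi^J_{s+1}(v,Z)=\Big(\psi^J_s(v,Z),\ \ y\mapsto g^J_{i(v),s}(y)+\sum_{w\in X(v)\setminus Z}\epsilon_{vw}\big[\psi^J_s(w,Z)\big]\Big).$$
A symbolic color is thus a pair $(\kappa,F)$, where the function $F$ is some $g^J_{i,s}$ plus a constant vector of $\ell_1$-norm at most $\Lambda$. The following properties hold by induction on $s$.

- **(P1)** $\psi^J_s(v,Z)$ depends on $Z$ only through $Z\cap B(v,s)$.
- **(P2)** For $J'\subseteq J$, we have $\psi^{J'}_s=\pi_s\circ\psi^J_s$. Here $\pi_0$ is the identity and $\pi_{s+1}(\kappa,F)=(\pi_s\kappa,\pi_s\circ F')$, where $F'$ is the restriction of $F$ to vectors supported on $J'$.
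- **(P3)** For $x\in\{0,1\}^J$, the color $C_s(v)$ in $G_x$ is $\mathrm{ev}_{x,s}(\psi^J_s(v,Z(x)))$. Here $\mathrm{ev}_{x,0}$ is the identity and $\mathrm{ev}_{x,s+1}(\kappa,F)=(\mathrm{ev}_{x,s}\kappa,\mathrm{ev}_{x,s}F(x))$. This uses (3).

A ball of radius $t$ meets at most one $Z_j$. By (P1), the presence and the symbolic color of a vertex in $G_y$ therefore depend on at most one coordinate of $y$. In particular, each $g^J_{i,s}$ is an affine function of $y$ whose coefficients are integer vectors.

The colors $\psi^\emptyset_s$ do not depend on the sets $Z_j$, and $\psi^\emptyset_t(\cdot,\emptyset)$ is the coloring $C_t$ of $G$. We use them to choose the $Z_j$.

**Step 2: deletions with independent effects.** For $Z\subseteq V\setminus A$, define
$$e(Z)=\sum_{w\notin Z}[\psi^\emptyset_t(w,Z)]-\sum_{w\in V}[\psi^\emptyset_t(w,\emptyset)].$$
For $v\notin A$, consider $Z'=B(v,t+1)\setminus B(v,t)$ and $Z''=B(v,t+1)$. No vertex outside $Z''$ has an exception in $B(v,t)$. By induction, such vertices receive the same symbolic colors under $Z'$ and $Z''$. Hence
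$$e(Z')-e(Z'')=\sum_{w\in B(v,t)}[\psi^\emptyset_t(w,Z')].$$
By (P1), the term for $w=v$ is $[C_t(v)]$. So for some $Z_v\in\{Z',Z''\}$, the vector $e(Z_v)$ has a nonzero entry at $C_t(v)$. Only vertices in $B(v,2t+1)$ contribute to $e(Z_v)$, so its support has size at most $2\beta$.

Take one representative of each of the $U$ colors of $G$. Among them, choose non-anchors $v_1,\dots,v_m$ greedily and put $Z_j=Z_{v_j}$. Require that $v_j$ has $\Gamma$-distance greater than $4t+2$ from the earlier choices, and that $C_t(v_j)$ lies outside the supports of the earlier $e(Z_{j'})$. At most $\Lambda+3\beta m<U$ representatives are ever excluded, so this is possible.

The sets $Z_j$ have pairwise distance greater than $2t$. The vectors $e(Z_j)$ form a triangular system, so they are linearly independent. Altogether, at most $m\beta$ vertices have a presence or symbolic color that depends on $y$.

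**Step 3: avoiding accidental coincidences.** Put $T=800t^2\Lambda^6$. For $i,i'\in[\Lambda]$ and $s<t$, let $D^J(i,i',s)$ be the set of coordinates on which $g^J_{i,s}-g^J_{i',s}$ depends. By (P2), $D^{J'}(i,i',s)\subseteq D^J(i,i',s)\cap J'$ whenever $J'\subseteq J$.

Start with $J=[m]$. While some $D^J(i,i',s)$ is nonempty and has fewer than $T$ elements, remove it from $J$. That triple's set then stays empty, so there are at most $t\Lambda^2$ removals. At the end,
$$|J|\ge m-t\Lambda^2T\ge m-\beta^2,$$
and each difference $g^J_{i,s}-g^J_{i',s}$ is constant or depends on at least $T$ coordinates. Fix this $J$ and drop it from the notation.

Call $x\in\{0,1\}^J$ *generic* if $\|g_{i,s}(x)-g_{i',s}(x)\|_1>2\Lambda$ for every nonconstant difference. Such a difference has at least $T$ nonzero coefficient vectors. A random sign vector is orthogonal to a given nonzero vector with probability at most $1/2$. So some sign vector $\xi$ has nonzero inner product with at least $T/2$ of them. By (T2), the integer $\langle\xi,g_{i,s}(x)-g_{i',s}(x)\rangle$ lies in $[-2\Lambda,2\Lambda]$ with probability at most
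$$\frac{4\Lambda+1}{\sqrt{T/2}}\le\frac1{4t\Lambda^2}.$$
By a union bound, at least three quarters of all $x$ are generic.

For generic $x$, each $\mathrm{ev}_{x,s}$ with $s\le t$ is injective on symbolic colors. By induction, it suffices to show that $F\ne F'$ implies $F(x)\ne F'(x)$. Now $F-F'$ is some $g_{i,s}-g_{i',s}$ plus a constant of $\ell_1$-norm at most $2\Lambda$. If this function is constant, it is nonzero everywhere. Otherwise, it is nonzero at $x$ by genericity.

**Step 4: there are few symbolic colors before iteration $t$.** For $s<t$, let $Q_s$ be the set of all colors $\psi_s(v,Z(x))$ with $x\in\{0,1\}^J$ and $v\notin Z(x)$. Each of them occurs for at least half of all $x$, since a vertex depends on at most one coordinate. So for each color, at least a quarter of all $x$ are generic and exhibit it.

By averaging, some generic $x$ exhibits at least $|Q_s|/4$ symbolic colors. By (P3) and injectivity, $u_s(G_x)\ge|Q_s|/4$. Hence $|Q_s|\le4U'$.

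**Step 5: fixing the reference histograms.** Each $g_{i,s}(x)$ is supported on $Q_s$, and each entry takes at most $2m\beta+1\le U$ values. The list $(g_{i,s}(x))_{i\in[\Lambda],\,s<t}$ thus takes at most $U^{4t\Lambda U'}$ values. Let $\mathcal F$ be a largest set of generic vectors on which it is constant. Using $m\ge U/(8\beta)$, $4t\Lambda\le\beta$, and the hypothesis on $U$, we get
$$\log|\mathcal F|\ge m-\beta^2-1-4t\Lambda U'\log U\ge\frac U{8\beta}-\frac{3U}{\beta^2}\ge\frac U{16\beta}.$$

The map $\mathrm{ev}_{x,t}$ depends on $x$ only through this list. So it is the same injective map $\mathrm{ev}$ for all $x\in\mathcal F$. By (P3), the $C_t$-histogram of $G_x$ is then $\mathrm{ev}(H(x))$, where
$$H(x)=\sum_{v\notin Z(x)}[\psi_t(v,Z(x))].$$
Applying (P2) with $J'=\emptyset$, and then (P1), gives
$$\pi_tH(x)=\pi_tH(0)+\sum_{j\in J}x_j\,e(Z_j).$$
By Step 2, $H$ is injective. Hence the graphs $G_x$ with $x\in\mathcal F$ have pairwise different $C_t$-histograms. At most $2m\beta\le U$ entries vary, each over at most $U$ values. By (T1), there is a cube of dimension at least $U/(48\beta\log U)\ge U/(\beta^2\log U)$. ∎

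### A.4 Proofs of Proposition 2 and Theorem 1

*Proof of Proposition 2.* Write $u_t=u_t(\mathcal X)$ and $u_{-1}=1$. Put
$$\rho=u^{1/(L+1)},\qquad p=\lfloor u^{1/(4000L^2)}\rfloor .$$
Since $\log u\ge c_0L^2$, we have $\log\rho\ge\frac12\sqrt{c_0\log u}$. For large $c_0$, it follows that $\log u\le\rho^{1/10}$, that $p$ is large enough for Lemma 6, and that $\sqrt p\ge u^{1/(10^4L^2)}$. It suffices to find a cube of dimension at least $\sqrt p$.

Choose $t\in\{0,\dots,L\}$ with $u_t\ge\rho\,u_{t-1}$, and choose $G\in\mathcal X$ with $u_t(G)=u_t$.

If $t=0$, take $u_0$ vertices with different attributes. Keeping one fixed vertex and any subset of the others gives a $C_0$-cube of dimension $u_0-1\ge\sqrt p$. If $G$ is $p$-diverse, apply Lemma 6.

Otherwise, $t\ge1$, and Lemma 7 gives a decomposition with $\Lambda=p^{28}$. Then
$$\beta=(2\Lambda+1)^{4t+2}\le p^{174L}\le\rho^{1/10}.$$
Hence $u_t\ge\beta^4u_{t-1}\log u_t$. Lemma 8 gives a cube of dimension at least $\rho^{7/10}\ge\sqrt p$. ∎

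*Proof of Theorem 1.* **Lower bound.** For finite $u$, Proposition 2 gives a cube of dimension $r\ge u^{1/(10^4L^2)}\ge d^4$. Apply Lemma 5. For $u=\infty$, apply this to the induced subgraphs of graphs in $\mathcal X$ with more and more colors.

**Upper bound.** We adapt the argument of Bartlett et al. [2019] and Morris et al. [2023] to rational pieces. It applies equally to $k$-GNNs, with $u$ bounding the number of $k$-WL colors.

Let the pieces of $\sigma$ have numerators and denominators of degree at most $\delta\ge1$. The network has $\ell=2L+2$ layers, counting the output. On one graph, a layer computes at most $ud$ different functions of the parameters. Each pre-activation is a bias plus a combination of the previous layer's functions, with coefficients linear in the parameters.

Suppose $m\ge P$ graphs are shattered. We refine a partition of $\mathbb R^P$ layer by layer. The invariant is that, on each cell, every neuron in layer $s$ is a fixed quotient of polynomials of degree at most $\delta_s=(2\delta ud)^s$, with nonvanishing denominator.

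Passing to a common denominator, a pre-activation in the next layer is a quotient $A/B$ of degree at most $ud\,\delta_s+1$. Its position relative to a breakpoint $b$ of $\sigma$ is given by the sign of $(A-bB)B$. Split the cell by all these signs. On each new cell, the neuron has degree at most $\delta(ud\,\delta_s+1)\le\delta_{s+1}$. For the output, compare with $1/2$ instead.

By (T3), each layer multiplies the number of cells by at most $\big((m/P)(ud)^{O_\sigma(\ell)}\big)^P$. The labeling is constant on each final cell, so
$$2^m\le\big((m/P)(ud)^{O_\sigma(\ell)}\big)^{P\ell}.$$
This gives
$$m=O_\sigma\big(PL^2\log(ud)\big).\tag{4}$$
Since $P=O(d^2L)$ and $u\ge d$, the theorem follows. ∎

### A.5 Proof of Theorem 3

**Part 1.** For $G\in\mathcal X$, let $G^*$ be the bounded-degree graph obtained by complementation. Label each vertex of $G^*$ by its part and its attribute. The *$\rho$-neighborhood* of a tuple is the labeled subgraph of $G^*$ induced by the vertices within distance $\rho$ of it, with the tuple distinguished.

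We use a standard locality lemma [Libkin, 2004, Chapter 4]. If two tuples $\bar v,\bar v'$ of a finite structure have isomorphic $(3\rho+1)$-neighborhoods, then there is a permutation $\pi$ of the universe such that $(\bar v,w)$ and $(\bar v',\pi(w))$ have isomorphic $\rho$-neighborhoods for all $w$.

Put $\rho_0=0$ and $\rho_{s+1}=3\rho_s+1$. Adjacency in $G$ is determined by adjacency in $G^*$ and the parts. By induction, tuples with isomorphic $\rho_s$-neighborhoods have the same $k$-WL color in $G$ after $s$ iterations: the permutation $\pi$ matches the multisets in the update. Since degrees and label sets are bounded, there are boundedly many isomorphism types of $\rho_L$-neighborhoods. This bounds the number of colors.

For piecewise rational $\sigma$, apply (4). For tanh and the sigmoid, note that the output depends on the graph only through boundedly many reals: the attributes, the multiplicities in the updates, and the sizes of the color classes. It is therefore definable from these reals and the parameters by one formula over the real exponential field. This structure is o-minimal [Wilkie, 1996], and definable families in o-minimal structures have finite VC dimension [Laskowski, 1992].

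**Part 2.** We first show that $\mathcal X$ contains a $p$-diverse graph for every $p\ge2$. Otherwise, Lemma 7 gives every $G\in\mathcal X$ a $\Lambda$-decomposition for one fixed $\Lambda$.

Make each anchor a part of its own. Group the other vertices by $i(v)$ and by their membership in $R_1,\dots,R_\Lambda$. This gives at most $\Lambda+\Lambda2^\Lambda$ parts. Order them with the anchors first. For parts $Y\le Y'$, complement between $Y$ and $Y'$ exactly when $Y'\subseteq R_i$, where $i$ is the common index of the vertices in $Y$.

Afterwards, distinct $v\in Y$ and $w\in Y'$ are adjacent exactly when $w\in X(v)$. So the anchors are isolated, and all remaining edges belong to $\Gamma$. Thus $\mathcal X$ has structurally bounded degree, contrary to the assumption.

Lemma 6 now gives graphs with arbitrarily many different degrees, so $u_1(\mathcal X)=\infty$. With $p=\lfloor n^{1/15}\rfloor$, it also gives a $\deg$-cube in $\mathcal X_n$ of dimension at least $n^{1/31}\ge d^4$. Lemma 5 yields the lower bound. The upper bound is (4) with $u=n^k$. ∎

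### A.6 Proof of Theorem 4

**Curved activations.** By Theorem 1, it suffices to show $\log u_L(\mathcal D_\Delta)=\Theta(\Delta^{L-1})$. A color after two iterations is determined by a multiset of at most $\Delta$ numbers from $[\Delta]$, so $u_2\le4^\Delta$. Also $u_{s+1}\le u_s(u_s+1)^\Delta$. This gives the upper estimate.

For the lower estimate, let $T_s$ count the rooted trees of height at most $s$ in which every vertex has fewer than $\Delta$ children. Then $T_1=\Delta$ and
$$T_{s+1}=\binom{T_s+\Delta-1}{\Delta-1}\ge(1+T_s/\Delta)^{\Delta-1}.$$
So $\log T_L=\Omega(\Delta^{L-1})$. The color $C_L(v)$ determines the universal cover rooted at $v$ up to depth $L$ [Krebs and Verbitsky, 2015]. Hence the roots of these trees have different colors in their disjoint union, and $u_L(\mathcal D_\Delta)\ge T_L$.

**ReLU on $\mathcal D_\Delta$.** Disjoint unions of an isolated vertex and any subset of the stars $K_{1,2},\dots,K_{1,\Delta}$ form a $\deg$-cube of dimension $\Delta-1$. Lemma 5 gives the bound $\Omega(\log\Delta)$.

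For the upper bound, replace each ReLU at each vertex by either the identity or zero. Every pre-activation at a vertex becomes a polynomial in the parameters, of degree at most $2L+1$, with integer coefficients of absolute value at most $\Delta^{O(1)}$. Since $d$ and $L$ are fixed, only $\Delta^{O(1)}$ such polynomials exist, over all graphs and all replacements.

By (T3), their signs split the parameter space into $\Delta^{O(1)}$ cells. By induction over the layers, each ReLU follows a fixed branch on each cell. The output on each graph is then a fixed polynomial of bounded degree. Applying (T3) again, $m$ graphs receive at most $(m\Delta)^{O(1)}$ labelings. Shattering forces $m=O(\log\Delta)$. This is $O(\log\log u_L(\mathcal D_\Delta))$ by the first part.

**ReLU on arbitrary hereditary classes.** Suppose $G$ is not $p$-diverse, and put $\Lambda=p^{28}$. By Lemma 7 and (3), $C_{s+1}(v)$ is determined within $G$ by $C_s(v)$, the index $i(v)$, and at most $\Lambda$ signed colors. Hence
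$$u_{s+1}(G)\le\Lambda\,u_s(G)\,(2u_s(G)+1)^\Lambda,$$
and so $\log u_L(G)\le(4p^{28})^L\log(2u_0(G))$.

For a fixed label set and large $u=u_L(\mathcal X)$, the class therefore contains a $p$-diverse graph with $\log p=\Omega(\log\log u)$. Lemmas 6 and 5 give VC dimension $\Omega(\log\log u)$. ∎
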